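# The largest variance of discrete total variation under the multinomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the variance of the reference-centered discrete total variation
$d_{\mathbf p}=\sum_{j=1}^{n-1}|X_{j+1}-X_j-N(p_{j+1}-p_j)|$ of $X\sim\mathrm{Mult}(N;\mathbf p)$ can be when both $n$ and $\mathbf p$ are free. As $N\to\infty$, the supremum is
$$4(1-1/\pi)^2N-4\kappa N^{2/3}+o(N^{2/3}),$$
with an explicit $\kappa\approx0.2078$. If the number of bins is restricted to $4\le n=o(N)$, the leading constant drops to $4(1-2/\pi)$. The asymptotically extremal laws put mass $1/\pi$ on bins that are individually almost never hit, and the rest on isolated teeth. Optimality at the second order requires about $0.98N^{1/3}$ teeth of nearly equal mass. The same expansion, divided by $4$, gives the largest variance of the $\ell_1$ error $\sum_i|X_i-Np_i|$, for which the classical distribution-free bound is $N$. The proofs rest on an exact martingale identity and on an inequality for the difference of two Poisson variables.

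## 1. Introduction

This paper determines the *largest* variance of the matched statistic $d_{\mathbf p}$, asymptotically in the sample size. Banić and Elezović [1] proved that $\operatorname{Var}(d_{\mathbf p})=Nv(\mathbf p)+O(1)$ for fixed $n\ge3$ and fixed positive $\mathbf p$, where $v(\mathbf p)$ is the variance of a sum of folded Gaussian variables. They evaluated $v$ for symmetric combs, and showed that it tends to about $1.05$ for positive smooth profiles as $n\to\infty$. Their formula raises two questions. Which reference law makes the statistic fluctuate most? Does the Gaussian formula find that law?

The answer to the second question is no. Put
$$V(N,n):=\max_{\mathbf p}\operatorname{Var}(d_{\mathbf p}),\qquad V(N):=\sup_{n\ge2}V(N,n),$$
the maximum being over the closed simplex. By continuity, the open simplex gives the same suprema.

**Main result.** As $N\to\infty$,
$$V(N)=4\Bigl(1-\frac1\pi\Bigr)^2N-4\kappa N^{2/3}+o(N^{2/3}),\qquad
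\kappa=\frac1\pi\Bigl(1-\frac1\pi\Bigr)\Bigl(6-\frac{18}\pi+\frac6{\pi^2}\Bigr)^{1/3}$$
(Theorem 5.3). Theorem 5.2 characterizes the sequences of laws that attain the leading term. For every fixed $n\ge4$, however, $V(N,n)/N\to4(1-2/\pi)$ (Theorem 6.1). Maximizing before or after the limit $N\to\infty$ therefore gives different constants, about $1.859$ and $1.454$, which differ by $4/\pi^2$.

The result includes a classical statistic. Let $L_{\mathbf p}:=\sum_i|X_i-Np_i|$, and define the *padded* law $\mathbf p^\flat:=(0,p_1,0,p_2,\dots,0,p_n,0)$. Then $d_{\mathbf p^\flat}=2L_{\mathbf p}$. We deduce that the empirical distribution $\hat{\mathbf p}=X/N$ satisfies
$$\sup_{n,\mathbf p}\operatorname{Var}\|\hat{\mathbf p}-\mathbf p\|_1=\frac{(1-1/\pi)^2}{N}-\frac{\kappa+o(1)}{N^{4/3}} .$$
All these statements are asymptotic in $N$. The leading term is an upper bound for every sufficiently large $N$, but not for $N=2$, and we do not compute the threshold.

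The constant has a simple explanation. Spread a mass $b$ over a very large number of tiny bins, and the remaining mass over many well-filled ones. The well-filled bins contribute about $(1-b)(1-2/\pi)N$ to $\operatorname{Var}(L_{\mathbf p})$. On the tiny bins $L_{\mathbf p}$ merely counts observations, which contributes about $b(1-b)N$. The sum is largest at $b=1/\pi$. The main work is to show that neither intermediate bin sizes nor interaction between neighboring bins can do better.

*Earlier work.* The bounded-difference form of the Efron–Stein inequality [5, Chapter 3] gives $\operatorname{Var}(d_{\mathbf p})\le4N$ and $\operatorname{Var}(L_{\mathbf p})\le N$. Its use for $L_1$ errors goes back to Devroye [6], and we know of no smaller distribution-free constant in the literature. If the reference law differs from the sampling law, the constant $4$ cannot be lowered, by the linearization in [1, §5]. The improvement is thus due to the centering.

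The constant $1-2/\pi$ appears in the central limit theorem of Beirlant, Györfi and Lugosi [4] for the $L_1$ error of a histogram. The variance under the uniform law is treated in [2], and the opposite regime of fixed $N$ and small cells in [3]. The closest extremal result is Skorski's [10], who found the largest variance of the missing mass. Our subtraction of a constant from the effect of each trial is a form of the regression on the total count used for multinomial sums by Morris [8].

§2 writes the distance from the bound as a sum of four terms, three of which are visibly nonnegative. §§3–4 treat the remaining term, first for Poisson and then for multinomial edges. §5 proves the main result, and §6 discusses the number of bins and other graphs.

## 2. Influences and the deficit identity

This section decomposes the variance over the trials and collects three auxiliary tools.

### 2.1. Notation

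Let $Z_1,\dots,Z_N$ be independent with law $\mathbf p$, and let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Write $\mathbf 1_i$ for the indicator of bin $i$ and $p(B)=\sum_{i\in B}p_i$. Set $p_0=p_{n+1}=0$ and $B_i=\{i-1,i,i+1\}$. Bin $i$ is *interior* if $1<i<n$. Throughout,
$$\beta:=1/\pi,\qquad A:=1-2\beta .$$
For edge $j$ put $s_j=p_j+p_{j+1}$, $\delta_j=p_{j+1}-p_j$, $\lambda_j=Ns_j$, $\theta_j=\delta_j/s_j$ (zero if $s_j=0$), and
$$\xi_j=\mathbf 1_{j+1}-\mathbf 1_j,\qquad D_j=\sum_t\xi_j(Z_t),\qquad \tilde D_j=D_j-N\delta_j,\qquad\sigma_j^2=\operatorname{Var}D_j=N(s_j-\delta_j^2).$$

Let $\psi(x)=|x+1|-|x|$. For a function $\xi:\{1,\dots,n\}\to\{-1,0,1\}$, define the *influence* of trial $t$ by
$$g_t(\xi):=\operatorname E\bigl[\psi(S_t(\xi))\mid\mathcal F_{t-1}\bigr]\in[-1,1],\qquad S_t(\xi):=\sum_{l\ne t}\xi(Z_l)-N\operatorname E\xi .$$
Its mean does not depend on $t$. Put $g^\pm_{j,t}=g_t(\pm\xi_j)$, $h_{i,t}=g_t(\mathbf 1_i)$ and $g^+_{0,t}=g^-_{n,t}=0$. For a family $f=(f_t)$, write
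$$\bar{\operatorname E}f:=\frac1N\sum_t\operatorname Ef_t,\qquad\|f\|^2:=\frac1N\sum_t\operatorname{Var}f_t .$$

### 2.2. The identity

Orthogonality of martingale increments gives, for any function $F$ of the trials,
$$\operatorname{Var}F=\sum_t\operatorname E\operatorname{Var}_{i\sim\mathbf p}\bigl(\operatorname E[F\mid\mathcal F_{t-1},Z_t=i]\bigr).\tag{2.1}$$
For $F=d_{\mathbf p}$, the inner conditional expectation is $g^+_{i-1,t}+g^-_{i,t}$ plus a term free of $i$. Define
$$W_t:=\sum_ip_i(g^+_{i-1,t}+g^-_{i,t}),\qquad w:=\operatorname EW_t,\qquad q(g):=(1-\beta)^2-(g-\beta)^2=(1-g)(A+g).$$
For each edge put
$$\mu_j:=N\bar{\operatorname E}\,[p_{j+1}g_j^++p_jg_j^-],\qquad G_j:=N\bar{\operatorname E}\,[p_{j+1}(g_j^+)^2+p_j(g_j^-)^2],$$
$$\Theta_j:=N\bar{\operatorname E}\,[p_{j+1}q(g_j^+)+p_jq(g_j^-)]=A\lambda_j+2\beta\mu_j-G_j .$$
Then $w=N^{-1}\sum_j\mu_j$. We call $\Theta_j$ the *deficit of edge $j$*.

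**Proposition 2.1 (Deficit identity).** *For all $N$, $n$ and $\mathbf p$,*
$$\Delta:=4(1-\beta)^2-\frac{\operatorname{Var}(d_{\mathbf p})}N=Q_1+Q_2+Q_3+Q_4,$$
*where*
$$Q_1=2\sum_ip_i\bar{\operatorname E}\,[q(g^+_{i-1})+q(g^-_i)]=\frac2N\sum_j\Theta_j+2A(p_1+p_n),$$
$$Q_2=\sum_ip_i\bar{\operatorname E}\,(g^+_{i-1}-g^-_i)^2,\qquad Q_3=(w-2\beta)^2,\qquad Q_4=\|W\|^2 .$$

*Proof.* Subtracting $2\beta$ inside the variance in (2.1) gives
$$\frac{\operatorname{Var}(d_{\mathbf p})}N=\sum_ip_i\bar{\operatorname E}\,(g^+_{i-1}+g^-_i-2\beta)^2-\bar{\operatorname E}\,(W-2\beta)^2 .$$
The last term is $Q_3+Q_4$. In the sum, use $(x+y-2\beta)^2=4(1-\beta)^2-2q(x)-2q(y)-(x-y)^2$. The second form of $Q_1$ follows from $q(0)=A$. ∎

Call $\mathbf p$ *spread* if $\max_ip_i\le11/12$. For such a law, $\sigma_j^2\ge\lambda_j(1-|\delta_j|)\ge\lambda_j/12$. Other laws are irrelevant. Indeed $|g^+_{i-1}+g^-_i|\le2$, so (2.1) gives
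$$\operatorname{Var}(d_{\mathbf p})\le16N(1-\max_ip_i)<\tfrac43N<4AN\qquad\text{if $\mathbf p$ is not spread.}\tag{2.2}$$

### 2.3. Auxiliary estimates

**Lemma 2.2 (Limits of influences).** *The following hold, with $o(1)$ terms that are uniform in all other parameters.*

(i) *$\operatorname E(1-g_t(\xi))\le4N\operatorname E\xi^2$.*

(ii) *Let $N\operatorname{Var}\xi\to\infty$ and $N\operatorname{Var}\xi'\to\infty$, and put $\rho=\operatorname{Corr}(\xi,\xi')$. Then $\operatorname Eg_t(\xi)\to0$, $\bar{\operatorname E}g(\xi)^2\to A$, and*
$$\bar{\operatorname E}\,(g(\xi)-g(\xi'))^2=\frac4\pi\int_0^1(\arcsin\tau-\arcsin\rho\tau)\,d\tau+o(1)\ \ge\ \frac2\pi(1-\rho)-o(1).$$

(iii) *If $i\ne k$, $p_i,p_k\to0$ and $Np_i,Np_k\to\infty$, then*
$$\frac1N\sum_t\operatorname{Cov}(h_{i,t},h_{k,t})=-(\beta+o(1))\sqrt{p_ip_k}.$$

*Proof.* (i) Use $1-\psi(x)\le2|x|$ and $\operatorname E|S_t(\xi)|\le2N\operatorname E\xi^2$.

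(ii) We have $\operatorname Eg_t(\xi)g_t(\xi')=\operatorname E\psi(S_t(\xi))\psi(S_t^*(\xi'))$, where $S_t^*$ uses independent copies of the trials after $t$. Pass to a subsequence on which $t/N\to\tau$ and $\rho$ converges. By Lindeberg's theorem, the standardized pair tends to a normal pair with unit variances and correlation $\rho\tau$. Since $\psi(x)=\operatorname{sgn}x$ for $|x|\ge1$, Sheppard's formula [9] gives
$$\operatorname Eg_t(\xi)\to0,\qquad\operatorname Eg_t(\xi)g_t(\xi')=\frac2\pi\arcsin(\rho t/N)+o(1),$$
uniformly in $t$. Now average over $t$, using $\frac2\pi\int_0^1\arcsin\tau\,d\tau=A$ and $\arcsin'\ge1$.

(iii) Let $K_r^{(i)}$ be the normalized elementary symmetric polynomial of degree $r$ in the standardized indicators $\mathbf 1_i(Z_l)$, $l<t$. These Krawtchouk polynomials form an orthonormal basis for the functions of the count of bin $i$ before time $t$. Independence of the trials gives
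$$\operatorname EK^{(i)}_rK^{(k)}_{r'}=\mathbf 1_{r=r'}\,\rho^r,\qquad\rho=\operatorname{Corr}(\mathbf 1_i,\mathbf 1_k)\sim-\sqrt{p_ip_k}.$$
Hence $\operatorname{Cov}(h_{i,t},h_{k,t})=a_ia_k\rho+O(\rho^2)$, where $a_i=\operatorname Eh_{i,t}K_1^{(i)}$ (zero if $t=1$). If $t/N\to\tau>0$, the central limit theorem and uniform integrability give $a_i\to\sqrt{2\tau/\pi}$. This also holds for $\tau=0$, because then $a_i^2\le\operatorname Eh_{i,t}^2\to0$. The average of $2\tau/\pi$ over $[0,1]$ is $\beta$. ∎

A function of the trials is *carried by* $B$ if it does not change when a trial moves between two bins outside $B$.

**Lemma 2.3 (Sums of local functions).**

(i) *If $f_i$ is carried by $B_i$ and $p(B_i)\le3/4$ for all $i$, then $\operatorname{Var}\sum_if_i\le12\sum_i\operatorname{Var}f_i$.*

(ii) *If $f_i$ is carried by $\{i\}$ for $i\in I$, then $\operatorname{Var}\sum_{i\in I}f_i\ge(1-p(I))\sum_{i\in I}\operatorname{Var}f_i$.*

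*Proof.* If a function $\phi$ on the bins vanishes outside $B$, Cauchy–Schwarz gives
$$(1-p(B))\operatorname E\phi^2\le\operatorname{Var}\phi\le\operatorname E\phi^2.\tag{2.3}$$
Apply (2.1). Given $\mathcal F_{t-1}$, the map $k\mapsto\operatorname E[f_i\mid\mathcal F_{t-1},Z_t=k]$ is a constant plus a function $\phi_i$ that vanishes outside the carrier of $f_i$.

In (i), each bin lies in at most three carriers, so
$$\operatorname{Var}\sum\phi_i\le3\sum\operatorname E\phi_i^2\le12\sum\operatorname{Var}\phi_i.$$
In (ii) the carriers are disjoint, so $\operatorname{Var}\sum\phi_i\ge(1-p(I))\sum\operatorname E\phi_i^2$. ∎

*Rounding.* For real $\nu$, let $\nu^*\in\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$ be a random integer with mean $\nu$, independent of everything else. Then $|k-\nu|=\operatorname E|k-\nu^*|$ for every integer $k$. For integer $k$ we also have $\psi(\pm k)=\mathbf 1_{k=0}\pm\operatorname{sgn}k$, and
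$$|k|=\frac1\pi\int_0^\pi\frac{1-\cos ku}{1-\cos u}\,du,\qquad\mathbf 1_{k=0}=\frac1\pi\int_0^\pi\cos ku\,du,\qquad\operatorname{sgn}k=\frac1\pi\int_0^\pi\sin ku\,\cot\frac u2\,du.\tag{2.4}$$

## 3. An inequality for the Poisson edge

This section proves the inequality that excludes bins of intermediate size. Let $Y_+,Y_-$ be independent Poisson variables with means $\lambda_+,\lambda_-\ge0$. Put $\lambda=\lambda_++\lambda_->0$, $\nu=\lambda_+-\lambda_-$, $U=Y_+-Y_--\nu$, and
$$m=\operatorname E|U|,\qquad\mu=\lambda_+\operatorname E\psi(U)+\lambda_-\operatorname E\psi(-U).$$
Equivalently, $\mu=\operatorname{Cov}(|U|,Y_++Y_-)$.

**Theorem 3.1 (Poisson edge inequality).** *We have*
$$\Psi:=\frac\pi2m^2+\mu-\lambda>0 .$$
*If $\lambda\le1$, then $\Psi\ge\lambda^2/30$.*

*Proof.* By symmetry assume $\nu\ge0$, and put $\theta=\nu/\lambda\in[0,1]$ and $R=Y_+-Y_--\nu^*$. Then $\operatorname ER=0$, $m=\operatorname E|R|$, and
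$$\mu=\lambda\Pr(R=0)+\nu\operatorname E\operatorname{sgn}R=\lambda-2\lambda_+\Pr(R<0)-2\lambda_-\Pr(R>0).\tag{3.1}$$
For $0<u<\pi$, write
$$z=1-\cos u,\qquad C=\cot\frac u2,\qquad x=\nu^*u-\nu\sin u,\qquad\langle f\rangle=\frac1\pi\int_0^\pi e^{-\lambda z}f\,du .$$
Since $\operatorname Ee^{iuR}=e^{-\lambda z}\operatorname Ee^{-ix}$, the formulas (2.4) give
$$m=m_0+\Bigl\langle\frac{\operatorname E(1-\cos x)}z\Bigr\rangle\ge m_0,\qquad\frac\mu\lambda=\bigl\langle\operatorname E(\cos x-\theta C\sin x)\bigr\rangle,\tag{3.2}$$
where
$$m_0:=\frac1\pi\int_0^\pi\frac{1-e^{-\lambda z}}z\,du=\lambda\langle2-z\rangle=\lambda e^{-\lambda}\bigl(I_0(\lambda)+I_1(\lambda)\bigr).$$
The second expression follows by parts from $dC/du=-1/z$, and the third is the familiar Bessel form (cf. [3, Lemma 3.1]). We use the values $I_0(1)=1.2660\ldots$ and $I_1(1)=0.5651\ldots$, which give $m_0(1)=0.6736\ldots$. The proof continues with four claims.

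**Claim 1 (Two bounds on $\mu$).** *$\mu\ge\lambda-\lambda m$ and $\mu\ge0$.*

Both $\Pr(R<0)$ and $\Pr(R>0)$ are at most $m/2$, so (3.1) gives the first bound.

For the second we use a theorem of Jogdeo and Samuels [7]: if a sum of independent Bernoulli variables has an integer mean, that mean is a median. Let $M\to\infty$ in
$$\mathrm{Bin}(M,\lambda_+/M)+\mathrm{Bin}(M,1-\lambda_-/M)+(\lfloor\nu\rfloor+1-\nu^*),$$
with independent summands. This sum has the integer mean $M+\lfloor\nu\rfloor+1$, and after centering it converges in law to $R$. So both probabilities in (3.1) are at most $1/2$.

**Claim 2 (The symmetric mean).** *Write $m_0=r(\lambda)\sqrt{2\lambda/\pi}$. Then $r(\lambda)>0.844$ for $\lambda\ge1$, and $\lambda-\frac\pi2m_0^2\le\frac13$ for all $\lambda$.*

Put $a=2\lambda$. The substitution $y=\lambda z$ in $m_0=\lambda\langle2-z\rangle$ gives $r=\operatorname E\sqrt{(1-\Gamma/a)^+}$, where $\Gamma$ has the Gamma law of shape $1/2$ and scale $1$. Hence $r$ is increasing, and $r(1)>0.844$.

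The sum of two independent copies of $\Gamma$ is a standard exponential variable $\mathcal E$. Since $(1-y)^+(1-y')^+\ge(1-y-y')^+$ for $y,y'\ge0$,
$$1-r^2\le1-\operatorname E\sqrt{(1-\mathcal E/a)^+}=\int_0^1e^{-a(1-v^2)}\,dv .$$
Therefore
$$\lambda-\frac\pi2m_0^2=\lambda(1-r^2)\le\frac{e^{-a}}2\sum_{k\ge1}\frac{a^k}{k!}\,\frac k{2k-1}.$$
It remains to show that $\sum_{k\ge0}\frac{a^k}{k!}\bigl(\frac23-\frac k{2k-1}\bigr)\ge0$. The terms with $k\le4$ add up to
$$\frac23-\frac a3+\frac{a^3}{90}+\frac{a^4}{252},$$
and the later terms are positive. The displayed sum is positive for $a\le2$. For $a\ge2$ it is at least $\frac13+\frac13+\frac{a^3}{81}-\frac a3$, which is nonnegative by the arithmetic–geometric mean inequality.

**Claim 3 (A pointwise bound).** *For every $u\in(0,\pi)$,*
$$\operatorname E\bigl[1+C^2(1-\cos x)-\theta C\sin x\bigr]\ \ge\ F(\lambda z),\qquad F(y):=\tfrac12+\tfrac12\bigl((1-\tfrac23y)^+\bigr)^2 .$$

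Fix $b\in[0,1]$. We first show that
$$\theta C\sin x-C^2(1-\cos x)\le\tfrac12b^2+(1-b)\theta Cx .\tag{3.3}$$
For $x\ge0$, add the two inequalities
$$b\theta C\sin x\le\tfrac12b^2+\tfrac12C^2\sin^2x\le\tfrac12b^2+C^2(1-\cos x),\qquad(1-b)\theta C\sin x\le(1-b)\theta Cx.$$
Suppose next that $x<0$. Since $x\ge(\nu^*-\nu)\sin u\ge-\sin u$, we have $|x|\le\pi-u$. For $0\le y\le\pi-u$ we have $1-\cos y=\tan(y/2)\sin y\le C\sin y$. Integrating gives $\sin x-x\le C(1-\cos x)$. The left side of (3.3) is then at most $\theta Cx\le(1-b)\theta Cx$. This proves (3.3).

Next, $u-\sin u\le\frac23z\tan(u/2)$. Indeed, both sides vanish at $0$, and their derivatives are $z$ and $\frac23z\bigl(1+\frac12\cos^{-2}(u/2)\bigr)\ge z$. Thus
$$\theta C\operatorname Ex=\theta\nu C(u-\sin u)\le\tfrac23\lambda z.$$
Take expectations in (3.3) and choose $b=\min(1,\frac23\lambda z)$.

**Claim 4 (Its integral).** *For $\lambda\ge1$, $\langle F(\lambda z)\rangle\ge0.797/\sqrt{2\pi\lambda}$.*

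The function $\omega=\sqrt\lambda I_0(\lambda)$ satisfies $\omega''=(1-\frac1{4\lambda^2})\omega$, so $e^\lambda(\omega'-\omega)$ decreases. At $\lambda=1$ we have $\omega'-\omega=I_1(1)-\frac12I_0(1)<0$. Hence $e^{-\lambda}\omega$ decreases on $[1,\infty)$, and its limit is $1/\sqrt{2\pi}$. This gives $\langle1\rangle=e^{-\lambda}I_0(\lambda)\ge1/\sqrt{2\pi\lambda}$.

For the second part of $F$, use $du\ge dz/\sqrt{2z}$ and $2\lambda\ge3/2$:
$$\sqrt{2\pi\lambda}\,\langle F\rangle\ge\frac12+\frac1{2\sqrt\pi}\int_0^{3/2}e^{-y}y^{-1/2}\bigl(1-\tfrac23y\bigr)^2dy\ge\frac12+\frac1{2\sqrt\pi}\cdot\frac{16}{15}\sqrt{\frac32}\;e^{-3/14}>0.797 .$$
The middle step is Jensen's inequality. The weight $y^{-1/2}(1-\frac23y)^2$ on $[0,\frac32]$ has mass $\frac{16}{15}\sqrt{3/2}$ and mean $\frac3{14}$.

*Conclusion.* Suppose first that $\frac\pi2m_0>\lambda$. Claim 1 gives $\Psi\ge m(\frac\pi2m-\lambda)>0$. Since $m_0/\lambda$ decreases, every $\lambda\le1$ has $m\ge m_0\ge0.67\lambda$. Such $\lambda$ fall in this case, and $\Psi\ge\lambda^2/30$.

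Otherwise $\lambda>1$ and $\pi m_0/(2\lambda)\le1$. By $m^2\ge m_0^2+2m_0(m-m_0)$, Claim 2 and $\mu\ge0$,
$$\Psi\ge-\frac13+\frac{\pi m_0}2\Bigl[2(m-m_0)+\frac\mu\lambda\Bigr].$$
Since $2/z=1+C^2$, (3.2) shows that the bracket is $\langle\cdot\rangle$ applied to the left side of Claim 3. Claims 2–4 now give
$$\Psi\ge-\tfrac13+\tfrac12\cdot0.844\cdot0.797>0.\qquad∎$$

## 4. The deficit of a multinomial edge

This section transfers Theorem 3.1 to edges with a bounded expected count, and expands $\Theta_j$ for the others. In the proofs we drop the edge index. Applied to $|\tilde D|$, (2.1) reads
$$\operatorname{Var}|\tilde D|=G-N\bar{\operatorname E}\,(p_{j+1}g^++p_jg^-)^2.\tag{4.1}$$

**Lemma 4.1 (Well-filled edges).** *If $s_j\le1/2$, then with absolute implied constants*
$$\mu_j=\Bigl(1-\frac{\theta_j^2}3\Bigr)\sqrt{\frac{\lambda_j}{2\pi}}+O(1+s_j\sqrt{\lambda_j}),\qquad\Theta_j=2\beta\mu_j+O(1+s_j\sqrt{\lambda_j}).$$

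*Proof.* Both statements are trivial for bounded $\lambda$, so assume that $\lambda$ is large. Note that $\lambda/2\le\sigma^2=\lambda(1+O(s))$. Let $R=D-(N\delta)^*$ and $R'=R-\xi(Z_1)$, with characteristic functions $\varphi$ and $\varphi_1$. Then
$$\operatorname E|\tilde D|=\operatorname E|R|,\qquad\mu=\lambda\bigl(\Pr(R'=0)+\theta\operatorname E\operatorname{sgn}R'\bigr).$$

We have $|\operatorname Ee^{iu\xi}|^2\le1-2s(1-s)(1-\cos u)$. So $|\varphi|,|\varphi_1|\le e^{-c\lambda u^2}$ on $[0,\pi]$ for an absolute $c>0$, and their values for $u>\lambda^{-2/5}$ are negligible in (2.4). For $u\le\lambda^{-2/5}$, Taylor's formula gives
$$\varphi(u)=e^{-\sigma^2u^2/2}\Bigl(1-\tfrac i6N\kappa_3u^3+O(u^2+\lambda u^4+\lambda^2u^6)\Bigr),\qquad\varphi_1(u)=\varphi(u)(1+O(su)).$$
Here $\kappa_3=\delta+O(s^2)$ is the third cumulant of $\xi$. We also have
$$\frac1\pi\int_0^\pi\frac{1-e^{-\sigma^2u^2/2}}{1-\cos u}\,du=\frac{\sigma^2}\pi\int_0^\pi u\cot\frac u2\,e^{-\sigma^2u^2/2}du=\sqrt{\frac2\pi}\,\sigma+O(\sigma^{-1}).$$
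Substitution in (2.4) yields
$$\operatorname E|R|=\sqrt{2/\pi}\,\sigma+O(\lambda^{-1/2}),\qquad\Pr(R'=0)=\frac1{\sqrt{2\pi}\,\sigma}+O(\lambda^{-1}),$$
$$\operatorname E\operatorname{sgn}R'=-\frac{N\kappa_3}{3\sqrt{2\pi}\,\sigma^3}+O(s\lambda^{-1/2}+\lambda^{-1}).$$
This proves the formula for $\mu$, and shows that $\operatorname{Var}|\tilde D|=A\sigma^2+O(1)$.

Now write $g^\pm=\ell\pm k$. Then $|k|\le1$ and $\ell_t=\operatorname E[(1-|S_t(\xi)|)^+\mid\mathcal F_{t-1}]\in[0,1]$, with $\operatorname E\ell_t=\Pr(R'=0)$. Put $J=N\bar{\operatorname E}(s\ell^2+2\delta\ell k)$, so that $|J|\le3\lambda\Pr(R'=0)=O(\sqrt\lambda)$. The definition of $G$ and (4.1) give
$$G=sN\bar{\operatorname E}k^2+J,\qquad\operatorname{Var}|\tilde D|=(s-\delta^2)N\bar{\operatorname E}k^2+(1-s)J .$$
Eliminating $\bar{\operatorname E}k^2$ gives
$$G=\frac\lambda{\sigma^2}\operatorname{Var}|\tilde D|+\frac{s^2-\delta^2}{s-\delta^2}\,J=A\lambda+O(1+s\sqrt\lambda),$$
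since the coefficient of $J$ lies in $[0,s]$. This is the formula for $\Theta$. ∎

**Proposition 4.2 (Positivity of the edge deficit).** *Put $\chi(\lambda)=\min(\lambda^2,\sqrt\lambda)$. There are absolute constants $c_0,s_0>0$ such that, for all sufficiently large $N$,*
$$\Theta_j\ge c_0\chi(\lambda_j)\qquad\text{whenever }s_j\le s_0.\tag{4.2}$$
*Uniformly over $n$ and over spread laws,*
$$\sum_j\Theta_j\ge c_0\sum_j\chi(\lambda_j)-o(N).\tag{4.3}$$

*Proof.* By Lemma 4.1 there are $M$ and $s_0$ such that $\Theta\ge\sqrt\lambda/10$ whenever $\lambda\ge M$ and $s\le s_0$.

Let $0<\lambda\le M$. By (4.1), $G\le\lambda-(\operatorname E|\tilde D|)^2+Ns^2$. Hence
$$\Theta\ge\frac2\pi\Bigl(\frac\pi2(\operatorname E|\tilde D|)^2+\mu-\lambda\Bigr)-\frac{\lambda^2}N .$$
A Bernoulli and a Poisson variable, both of mean $s$, can be coupled at $L^1$ distance $2(s-1+e^{-s})\le s^2$. Do this for each trial and attach common random signs. This couples $\tilde D$ with the variable $U$ of §3, for $\lambda_+=Np_{j+1}$ and $\lambda_-=Np_j$, so that
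$$\operatorname E|\tilde D-U|\le\frac{\lambda^2}N,\qquad\operatorname E|S_1(\xi)-U|\le\frac{\lambda^2+\lambda}N .$$
Since $\psi$ is $2$-Lipschitz, $\Theta\ge\frac2\pi\Psi-O_M(\lambda^2/N)$. By Theorem 3.1 and the continuity of $\Psi$ in $(\lambda_+,\lambda_-)$, the ratio $\Psi/\lambda^2$ has a positive lower bound on $0<\lambda\le M$. This proves (4.2).

At most $2/s_0$ edges have $s_j>s_0$. For a spread law, Lemma 2.2(ii) gives $\bar{\operatorname E}q(g_j^\pm)\to0$ on these edges, so $\Theta_j=o(N)$. They also have $\chi(\lambda_j)\le\sqrt N$, and (4.3) follows. ∎

## 5. The largest variance

This section proves the two main theorems. We consider sequences of laws $\mathbf p=\mathbf p^{(N)}$, with arbitrary $n=n(N)$, as $N\to\infty$.

### 5.1. Statements

**Definition 5.1 (Dust and teeth).** Let $0<\eta<1$. Bin $i$ is *$\eta$-dust* if $Np(B_i)\le\eta$. It is an *$\eta$-tooth* if $Np_i\ge1/\eta$ and $p_{i-1}+p_{i+1}\le\eta p_i$.

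**Theorem 5.2 (Extremal laws).** *Every sequence of laws satisfies $\limsup\operatorname{Var}(d_{\mathbf p})/N\le4(1-1/\pi)^2$. The ratio converges to $4(1-1/\pi)^2$ if and only if both of the following hold:*

(a) *$\max_ip_i\to0$;*

(b) *for every fixed $\eta\in(0,1)$, the mass of the $\eta$-dust tends to $1/\pi$, and that of the $\eta$-teeth tends to $1-1/\pi$.*

Put
$$\alpha=1-3\beta+\beta^2,\qquad x_*=\frac1\pi\Bigl(\frac2{9\alpha^2}\Bigr)^{1/3}\approx0.694,\qquad\kappa=\beta(1-\beta)(6\alpha)^{1/3}\approx0.2078 .$$

**Theorem 5.3 (Main theorem).** *As $N\to\infty$,*
$$V(N)=4(1-1/\pi)^2N-4\kappa N^{2/3}+o(N^{2/3}),$$
$$\sup_{n,\mathbf p}\operatorname{Var}(L_{\mathbf p})=(1-1/\pi)^2N-\kappa N^{2/3}+o(N^{2/3}).$$
*Suppose that $\operatorname{Var}(d_{\mathbf p})=V(N)-o(N^{2/3})$. Then, for every fixed $\varepsilon\in(0,x_*)$, the bins with $|N^{1/3}p_i-x_*|\le\varepsilon$ have total mass tending to $1-1/\pi$.*

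The proofs follow two lemmas, which give the meaning of $Q_2$ and $Q_4$.

### 5.2. Two lemmas on teeth

**Lemma 5.4 (Neighbors are costly).** *Let $i$ be interior, with $p(B_i)\le3/4$ and $p_{i-1}+p_{i+1}>\eta p_i$, where $0<\eta<1$. Then*
$$\bar{\operatorname E}\,(g^+_{i-1}-g^-_i)^2\ge\frac\eta{8\pi}-o(1)\qquad\text{as }\min(\lambda_{i-1},\lambda_i)\to\infty,$$
*where the $o(1)$ is uniform and does not depend on $\eta$.*

*Proof.* Let $\xi=\mathbf 1_i-\mathbf 1_{i-1}$ and $\xi'=\mathbf 1_i-\mathbf 1_{i+1}$ have correlation $\rho$. Apply (2.3) to $\phi=\xi/\sqrt{\operatorname{Var}\xi}-\xi'/\sqrt{\operatorname{Var}\xi'}$, keeping only the bins $i\pm1$:
$$2(1-\rho)=\operatorname{Var}\phi\ge\frac14\Bigl(\frac{p_{i-1}}{s_{i-1}}+\frac{p_{i+1}}{s_i}\Bigr)\ge\frac{p_{i-1}+p_{i+1}}{4p(B_i)}\ge\frac\eta8 .$$
Now use Lemma 2.2(ii). ∎

In the other direction, suppose that $\mathbf p$ is spread and $i$ is an interior $\eta$-tooth, with $\eta\to0$. Then the correlations of $\xi$ and $\xi'$ with $\mathbf 1_i$ tend to $1$. Lemma 2.2(ii) gives, uniformly,
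$$\bar{\operatorname E}\,(g^+_{i-1}-h_i)^2+\bar{\operatorname E}\,(g^-_i-h_i)^2\to0,\qquad\operatorname Eh_{i,t}\to0,\qquad\bar{\operatorname E}h_i^2\to A.\tag{5.1}$$

**Lemma 5.5 (Large teeth are costly).** *Suppose that $\max_ip(B_i)\le3/4$. Let $I$ be a set of interior $\eta_N$-teeth, with $\eta_N\to0$ and $p(I)\to1-\beta$. Put $P=\sum_{i\in I}p_i^2$ and $P'=\sum_{i\notin I}p_i^2$. Then $P=O(Q_4+P')$. If also $\max_ip_i\to0$ and $P'=o(N^{-1/3})$, then*
$$Q_4=4AP-4\beta\Bigl(\sum_{i\in I}p_i^{3/2}\Bigr)^2+o(P+N^{-1/3}).\tag{5.2}$$

*Proof.* Let $H_t=2\sum_{i\in I}p_ih_{i,t}$. Then $W-H=\sum_ip_ie_i$, where
$$e_i=g^+_{i-1}+g^-_i-2h_i\mathbf 1_{i\in I}$$
is bounded and carried by $B_i$. Lemma 2.3(i) and (5.1) give $\|W-H\|^2=o(P)+O(P')$. Lemma 2.3(ii) and (5.1) give $\|H\|^2\ge(4A\beta-o(1))P$. The triangle inequality for $\|\cdot\|$ proves the first assertion.

If $\max p_i\to0$, then (5.1) and Lemma 2.2(iii) give
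$$\|H\|^2=4AP-4\beta\Bigl(\sum_Ip_i^{3/2}\Bigr)^2+o(P).$$
Here we used $(\sum_Ip_i^{3/2})^2\le P$ and $\sum_Ip_i^3=o(P)$. The triangle inequality now proves (5.2). ∎

### 5.3. Proof of Theorem 5.2

By (2.2) we may restrict attention to spread laws. For these, (4.3) gives $Q_1\ge-o(1)$. Hence $\Delta\ge-o(1)$, which is the upper bound.

*Sufficiency.* Assume (a) and (b). Choose $\eta_N\to0$ so slowly that (b) holds with $\eta=\eta_N$. The end bins, and the bins that are neither dust nor teeth, have total mass $o(1)$. On interior dust bins, $g^+_{i-1}$ and $g^-_i$ tend to $1$ in mean by Lemma 2.2(i), and $q(1)=0$. On interior teeth, (5.1) applies and gives $\bar{\operatorname E}q\to0$. Thus $Q_1\to0$, $Q_2\to0$ and $w\to2\beta$. Finally, Lemma 2.3(i) gives $Q_4=O(\sum p_i^2)\to0$.

*Necessity.* Assume $\Delta\to0$. By Proposition 2.1 and (4.3),
$$\sum_j\chi(\lambda_j)=o(N),\qquad p_1+p_n\to0,\qquad Q_2,\,Q_3,\,Q_4\to0 .$$
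For $\varepsilon\le\lambda\le1/\varepsilon$ we have $\lambda\le\chi(\lambda)/\varepsilon$. So there is a sequence $\varepsilon_N\to0$ such that the edges with $\varepsilon_N\le\lambda_j\le1/\varepsilon_N$ have $\sum s_j\to0$. Call an edge *small* if $\lambda_j<\varepsilon_N$, and *large* if $\lambda_j>1/\varepsilon_N$. By Lemma 2.2, $\operatorname Eg_j^\pm\to1$ uniformly on small edges, and $\operatorname Eg_j^\pm\to0$ uniformly on large ones.

A bin with one small and one large edge contributes at least $(1-o(1))p_i$ to $Q_2$. So, apart from a mass $o(1)$, every bin is interior and has either two small edges or two large edges. If $b_N$ is the mass of the bins with two small edges, then $w=2b_N+o(1)$. Since $Q_3\to0$, we get $b_N\to\beta$. These bins are $2\varepsilon_N$-dust, and in particular
$$\max_ip(B_i)\le1-\beta+o(1)<3/4\qquad\text{for large }N.$$

Fix $\eta$. By Lemma 5.4 and $Q_2\to0$, the bins with two large edges and $p_{i-1}+p_{i+1}>\eta p_i$ have mass $o(1)$. The other bins with two large edges have $Np_i\ge\lambda_i/2\to\infty$, so they are $\eta$-teeth. No bin is both dust and a tooth, and (b) follows.

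Finally, choose $\eta_N\to0$ slowly, and let $I$ be the set of interior $\eta_N$-teeth. Then $p(I)\to1-\beta$. Outside $I$ there is only dust and a mass $o(1)$, so $P'\to0$. Lemma 5.5 gives $P\to0$, and this proves (a). ∎

### 5.4. Proof of Theorem 5.3

*Step 1 (the cost of the teeth).* Suppose that all the hypotheses of Lemma 5.5 hold. Each $i\in I$ has two edges, and distinct teeth have distinct edges. On these edges, uniformly, $s_j\to0$, $\theta_j^2\to1$ and $\lambda_j\sim Np_i\to\infty$. Lemma 4.1 gives
$$\Theta_j\sim\gamma\sqrt{Np_i},\qquad\gamma:=\frac4{3\pi\sqrt{2\pi}} .$$
Let $Q_1^I$ be the contribution of these edges to $Q_1$, and put $x_i=N^{1/3}p_i$. In (5.2), use $(\sum_Ip_i^{3/2})^2\le p(I)P$ and $A-\beta(1-\beta)=\alpha>0$. This gives
$$N^{1/3}(Q_1^I+Q_4)\ge(4+o(1))\sum_{i\in I}p_if(x_i)-o(1),\qquad f(x):=\gamma x^{-1/2}+\alpha x.\tag{5.3}$$
The two sides agree, up to the error terms shown, when the teeth have equal mass. The function $f$ is strictly convex, with minimum at $(\gamma/2\alpha)^{2/3}=x_*$. Its minimum value is $3\alpha x_*=\beta(6\alpha)^{1/3}$, so $(1-\beta)f(x_*)=\kappa$.

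*Step 2 (construction).* Take $\lfloor(1-\beta)N^{1/3}/x_*\rfloor$ equal bins of total mass $1-\beta$, and $N^2$ equal bins of total mass $\beta$. Pad this law with empty bins. Then $p_1=p_n=0$, and $Q_2=0$ because $g^+_{i-1}=g^-_i=h_i$ on every bin of positive mass. Step 1 applies, with $I$ the bins of the first kind.

On the edges of the tiny bins, Lemma 2.2(i) gives $\Theta_j=O(N^{-2})$ and $\mu_j=\lambda_j+O(N^{-2})$. On the edges of the teeth, Lemma 4.1 gives $\mu_j=O(N^{1/3})$. Hence
$$Q_1=Q_1^I+O(N^{-1}),\qquad w=2\beta+O(N^{-1/3}),\qquad Q_3=O(N^{-2/3}).$$
By Step 1, $\Delta=(4\kappa+o(1))N^{-1/3}$. Since this law is padded, we obtain the lower bounds for both suprema.

*Step 3 (upper bound).* Take any sequence with $\operatorname{Var}(d_{\mathbf p})=V(N)-o(N^{2/3})$. By Step 2, $\Delta\le(4\kappa+o(1))N^{-1/3}$. So Theorem 5.2 applies. In particular $\max p_i\to0$, and (4.2) holds for every edge. All the terms of Proposition 2.1 are then nonnegative, and
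$$\sum_j\chi(\lambda_j)=O(N^{2/3}),\qquad p_1+p_n=O(N^{-1/3}),\qquad Q_2=O(N^{-1/3}).$$

Let $I_0=\{i:p_i\ge N^{-1/2}\}$. An interior $\frac12$-tooth outside $I_0$ has $2\le\lambda_i\le\frac32\sqrt N$, so $p_i\le2N^{-3/4}\chi(\lambda_i)$. These teeth have total mass $O(N^{-1/12})$. Since $I_0$ contains no dust, Theorem 5.2(b) gives $p(I_0)\to1-\beta$.

Choose $\eta_N\to0$ with $\eta_N\ge N^{-1/12}$, and so slowly that the bound of Lemma 5.4 is at least $\eta_N/(16\pi)$ for the bins of $I_0$. Let $I$ be the set of interior $\eta_N$-teeth in $I_0$. Then
$$p(I_0\setminus I)\le p_1+p_n+16\pi Q_2/\eta_N=O(N^{-1/4}).$$
Consequently $p(I)\to1-\beta$ and $P'\le N^{-1/2}+p(I_0\setminus I)^2=O(N^{-1/2})$. Step 1 applies, and
$$4\kappa+o(1)\ge N^{1/3}\Delta\ge(4+o(1))\sum_{i\in I}p_if(x_i)-o(1)\ge4\kappa-o(1).$$

This proves the expansion of $V(N)$. The upper bound for $L_{\mathbf p}$ follows from $4\operatorname{Var}(L_{\mathbf p})=\operatorname{Var}(d_{\mathbf p^\flat})\le V(N)$.

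The same chain of inequalities gives $\sum_Ip_i(f(x_i)-f(x_*))\to0$. So all but $o(1)$ of the mass of $I$ has $|x_i-x_*|\le\varepsilon$. For large $N$, every bin with this property lies in $I_0$, and the last assertion follows. ∎

**Corollary 5.6 (Distribution-free bounds).** *There is an absolute $N_0$ such that, for $N\ge N_0$ and all $n$ and $\mathbf p$,*
$$\operatorname{Var}(d_{\mathbf p})<4(1-1/\pi)^2N,\qquad\operatorname{Var}\|\hat{\mathbf p}-\mathbf p\|_1<\frac{(1-1/\pi)^2}N .$$
*Neither constant can be lowered.*

*Proof.* This follows from Theorem 5.3, since $\kappa>0$. ∎

**Remark 5.7 (Small samples).** Some restriction on $N$ is needed. For $\mathbf p=(0,\frac12,\frac12,0)$ we have $d_{\mathbf p}=4|X_2-N/2|$. At $N=2$ its variance is $2N$, which exceeds the bound.

## 6. The number of bins, and other graphs

The Gaussian regime and the extremal regime are separated by the scale $n\asymp N$.

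**Theorem 6.1 (The two regimes).** *Let $n=n(N)\ge4$ and $N\to\infty$. Then*

(i) *$V(N,n)/N\to4(1-2/\pi)$ if and only if $n/N\to0$;*

(ii) *$V(N,n)/N\to4(1-1/\pi)^2$ if and only if $n/N\to\infty$.*

*In particular, for each fixed $n\ge4$, the coefficient of [1] satisfies $v(\mathbf p)\le4(1-2/\pi)$.*

*Proof.* (i) Let $n=o(N)$, and let $\mathbf p$ be spread. The edges with $\lambda_j\le M$ contribute at most $Mn/N$ to $|w|$. By Lemma 2.2(ii), the contribution of the others tends to $0$ as $M\to\infty$. So $w\to0$ and $Q_3\to4\beta^2$. Proposition 2.1 and (4.3) give
$$\operatorname{Var}(d_{\mathbf p})/N\le4(1-\beta)^2-4\beta^2+o(1)=4A+o(1).$$
Other laws are covered by (2.2). The law of Remark 5.7, extended by empty bins, attains the limit $4A$.

Conversely, suppose that $n\ge3\varepsilon N$ along a subsequence, where $0<\varepsilon\le1/20$. Pad the law that has $\lfloor\varepsilon N\rfloor$ bins of mass $1/N$ and $\lfloor\sqrt N\rfloor$ equal bins carrying the remaining mass. By (2.1),
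$$\operatorname{Var}(d_{\mathbf p})/N=4\sum_ip_i\bar{\operatorname E}h_i^2-w^2-Q_4 .$$
Here $Q_4\to0$ by Lemma 2.3(i), and $|w|\le2\varepsilon+o(1)$. On the large bins $\bar{\operatorname E}h_i^2\to A$. On the bins of mass $1/N$, (2.1) gives $\bar{\operatorname E}h_i^2\ge\operatorname{Var}|X_i-1|\to1-4e^{-2}$. The lower limit of $\operatorname{Var}(d_{\mathbf p})/N$ is therefore at least
$$4A+4\varepsilon\,(2/\pi-4e^{-2}-\varepsilon)>4A,$$
because $2/\pi-4e^{-2}>0.09$.

(ii) If $n/N\to\infty$, pad the law with $\lfloor\sqrt N\rfloor$ equal bins of total mass $1-\beta$ and $\lfloor n/4\rfloor$ equal bins of total mass $\beta$. It satisfies (a) and (b) of Theorem 5.2. Conversely, (b) requires $n\ge(\beta-o(1))N/\eta$ for every $\eta$. ∎

**Remark 6.2 (Other graphs).** Replace the path by any finite graph of maximum degree at most $r$, with $r$ fixed, and let $d$ be the sum of $|\tilde D_e|$ over its edges. The influence of a bin is now a sum of at most $r$ terms. Subtracting $r\beta$ in (2.1) and applying Cauchy–Schwarz gives
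$$\frac{\operatorname{Var}(d)}N\le r^2(1-\beta)^2-\frac rN\sum_e\Theta_e .$$
The proofs of (2.2) and Proposition 4.2 carry over, so $\operatorname{Var}(d)\le r^2(1-1/\pi)^2N+o(N)$, uniformly in the graph and the law. This covers the cyclic statistic, with $r=2$, and two-dimensional histograms, with $r=4$. In both cases the constant is attained on sufficiently large cycles or grids. Indeed, a law supported on pairwise non-adjacent vertices of degree $r$ has $d=rL_{\mathbf p}$.

## 7. Conclusion

The Gaussian variance formula gives the asymptotically largest variance of $d_{\mathbf p}$ only while the number of bins is $o(N)$. With no restriction on the bins, the constant rises from $4(1-2/\pi)$ to $4(1-1/\pi)^2$. The extremal laws combine the well-filled and the sparse regimes, and put asymptotically no mass on bins in between.

Each term of the deficit identity enforces one feature of these laws. The first excludes intermediate bins, the second isolates the teeth, the third fixes the mass $1/\pi$ of the dust, and the fourth keeps the teeth small. The competition between the first and the fourth produces the term of order $N^{2/3}$.

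We do not know whether $N=2$ is the only exception to Corollary 5.6. We have also not determined the behavior of $V(N,n)/N$ when $n/N$ has a finite positive limit.
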